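# A short proof of the closed-loop guarantees of homothetic tube MPC with multi-step predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saccani, Ferrari-Trecate, Zeilinger and Köhler showed that their multi-rate homothetic tube model predictive control (MPC) scheme, if initially feasible, stays feasible, satisfies the constraints and is practically asymptotically stable. We give a short proof in the same setting: a linear system with polytopic uncertainty and compact polytopic constraints, a positive definite quadratic cost with a Lyapunov terminal weight, and a robustly invariant terminal set that satisfies the state and input constraints. The square root of the cost is a norm of the pair formed by the state and the plan. One triangle inequality then gives a scalar linear recursion, so neither regularity of the value function nor a Lyapunov theorem is needed. The proof also yields an exponential transient and a residual radius linear in the prediction error bound.

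## I. Introduction

Multi-step predictors describe several future states of an uncertain system at once, and can have tighter error bounds than an iterated one-step model. Saccani et al. [1] use them in a robust MPC scheme that joins the multi-rate formulation of [2] with the homothetic tubes of [3]. Their main theorem [1, Thm. 1] asserts recursive feasibility, robust constraint satisfaction and practical asymptotic stability. This note proves that theorem from Farkas' lemma and elementary estimates.

*Related work:* The stability proof in [1] rests on two external results. The value function of a parametric quadratic program (QP) is continuous and piecewise quadratic, and a practical Lyapunov function implies practical stability [4, Thm. 2.4].

For other MPC schemes, continuity of the value function has been avoided by perturbing the cost of the shifted candidate [5]. The perturbation is estimated with Lipschitz constants in [6], [7], and by expanding the quadratic cost and applying Young's inequality in [3], [8]. Multi-step MPC without a multi-rate implementation is studied in [9], with a different controller and a worst-case cost.

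The closest argument to ours is that of Liao-McPherson et al. [10], who use the square root of the value function as an input-to-state Lyapunov function for input-constrained linear MPC; see also [11]. We take the square root from these works. Treating the state and the input perturbations as one vector goes back to [12]. The shifted candidate and the extension of a cost bound beyond the terminal set by compactness are textbook devices [13, Ch. 2].

*Contribution:* We apply the triangle inequality in the joint space of states and plans, where it holds regardless of the constraints. The stability analysis then reduces to one constant and the one-line estimate (15). Under the assumptions of [1], with the terminal set contained in the state constraints (Remark 1), this proves the whole theorem with an explicit bound. The feasibility part is the usual shift argument. We include it, together with the dual reformulation of the tube, so that no result of [1] is used.

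*Notation:* For $Q\succ0$, let $\|x\|_Q=\sqrt{x^\top Qx}$. Vector inequalities and maxima are componentwise, and $\mathbf 1$ is a vector of ones. For sets, $\mathcal A\pm\mathcal B=\{a\pm b: a\in\mathcal A,\ b\in\mathcal B\}$. The matrices $F_p,Q_p$ are block diagonal with $p-1$ copies of $F,Q$, and $G_p,R_p$ with $p$ copies of $G,R$.

## II. Problem formulation

The plant is $x_{k+1}=Ax_k+Bu_k+Mw_k$, subject to the compact polytopic constraints

$$x_k\in\mathbb X=\{x: Fx\le\mathbf 1\},\qquad u_k\in\mathbb U=\{u:Gu\le \mathbf 1\}.\tag{1}$$

Fix $p\ge1$. Let $X_j=x_{jp}$, let $U_j$ stack $u_{jp},\dots,u_{jp+p-1}$, and let $Y_j$ stack $x_{jp+1},\dots,x_{jp+p-1}$. The multi-step model is

$$\begin{aligned}X_{j+1}&=\bar A(\theta^*)X_j+\bar B(\theta^*)U_j+w^x_j,\\ Y_j&=\bar C(\theta^*)X_j+\bar D(\theta^*)U_j+w^y_j,\end{aligned}\tag{2}$$

where $\theta^*$ is unknown and $w^x_j,w^y_j$ collect the effect of the disturbances. For $p=1$, all terms concerning $Y_j$ are absent.

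**Assumption 1.** The matrices $\bar A,\bar B,\bar C,\bar D$ are affine in $\theta$. There are known bounded polytopes $\Theta=\{\theta:H_\theta\theta\le h_\theta\}$, $\mathbb W_x$ and $\mathbb W_y$ with $\theta^*\in\Theta$, $w^x_j\in\mathbb W_x$ and $w^y_j\in\mathbb W_y$.

Following [4, Def. 2.2], the origin is *practically asymptotically stable* with radius $\varepsilon$ if there is a class-$\mathcal{KL}$ function $\beta$ such that

$$\|X_j\|_Q\le\max\{\beta(\|X_0\|_Q,j),\ \varepsilon\}\qquad\text{for all }j\ge0.\tag{3}$$

We require this for all feasible initial states and all uncertainties allowed by Assumption 1. Here $Q\succ0$ is the state weight of the cost; another norm would only rescale $\beta$ and $\varepsilon$. Since $\mathbb X$ is compact, (1) already implies (3) for large $\varepsilon$, so the size of the radius matters.

**Problem 1.** Show that the controller of [1] stays feasible, enforces (1), and satisfies (3) with a radius that vanishes with the prediction error.

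## III. Multi-rate homothetic MPC and its analysis

Sec. III-A describes one step of a tube, and Sec. III-B identifies it with the linear constraints used in [1]. Sec. III-C states the controller and proves the theorem.

### A. Conceptual tube conditions

Fix a gain $K$. We write $\mathcal S\xrightarrow{V}\mathcal S'$, and call this a *safe step*, if for all $x\in\mathcal S$ and $\theta\in\Theta$, with $U=Kx+V$,

$$x\in\mathbb X,\qquad U\in\mathbb U^p,\tag{4a}$$

$$\bar A(\theta)x+\bar B(\theta)U+\mathbb W_x\subseteq\mathcal S',\qquad \bar C(\theta)x+\bar D(\theta)U+\mathbb W_y\subseteq\mathbb X^{p-1}.\tag{4b}$$

A safe step remains safe when its target $\mathcal S'$ is enlarged.

### B. Homothetic tube parametrization

Fix a bounded polytope $\mathcal X_0=\{x:H_xx\le\mathbf 1\}$ with vertices $x^1,\dots,x^{n_v}$. The tube sections are the *homothets*

$$\mathcal S_l=z_l+\alpha_l\mathcal X_0=\{x:H_x(x-z_l)\le\alpha_l\mathbf 1\},\qquad \alpha_l\ge0.$$

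Define the constants

$$\bar f=\max_{x\in\mathcal X_0}Fx,\quad \bar g=\max_{x\in\mathcal X_0}G_pKx,\quad \bar w_x=\max_{w\in\mathbb W_x}H_xw,\quad \bar w_y=\max_{w\in\mathbb W_y}F_pw,$$

and the residual

$$\phi_l(x,\theta)=\begin{bmatrix}H_x\big(\bar A(\theta)x+\bar B(\theta)(Kx+V_l)-z_{l+1}\big)+\bar w_x-\alpha_{l+1}\mathbf 1\\ F_p\big(\bar C(\theta)x+\bar D(\theta)(Kx+V_l)\big)+\bar w_y-\mathbf 1\end{bmatrix}.$$

By Assumption 1, we can write $\phi_l(z_l+\alpha_lx^v,\theta)=\Gamma_l^v\theta+\gamma_l^v$, with $\Gamma_l^v,\gamma_l^v$ affine in $(z,\alpha,V)$. In the notation of [1], $\Gamma_l^v=H_pE_l^v$ and $\gamma_l^v=H_pe_l^v+\bar w-\Phi_{l+1}$. The stage constraints of [1] therefore read

$$Fz_l+\alpha_l\bar f\le\mathbf 1,\qquad G_p(Kz_l+V_l)+\alpha_l\bar g\le\mathbf 1,\tag{5a}$$

$$\Lambda_l^v\ge0,\qquad\Lambda_l^vH_\theta=\Gamma_l^v,\qquad \Lambda_l^vh_\theta+\gamma_l^v\le0,\qquad v=1,\dots,n_v.\tag{5b}$$

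The next statement and its duality argument come from [3, Prop. 9] and [1, Prop. 1]. We use the affine form of Farkas' lemma [14, Cor. 7.1h]: for nonempty $\Theta$, the inequality $a^\top\theta\le b$ holds on $\Theta$ if and only if some $\lambda\ge0$ satisfies $\lambda^\top H_\theta=a^\top$ and $\lambda^\top h_\theta\le b$.

**Proposition 1.** Under Assumption 1, $\mathcal S_l\xrightarrow{V_l}\mathcal S_{l+1}$ if and only if (5) holds for some matrices $\Lambda_l^v$.

**Proof.** Maximizing each row of (4a) over $x\in\mathcal S_l$ gives exactly (5a). Maximizing each row of (4b) over the disturbance shows that (4b) means $\phi_l\le0$ on $\mathcal S_l\times\Theta$. Since $\phi_l$ is affine in $x$, this is equivalent to $\Gamma_l^v\theta+\gamma_l^v\le0$ on $\Theta$ for every $v$. By Farkas' lemma, applied to each row, the latter is equivalent to solvability of (5b). ∎

### C. MPC algorithm and theoretical analysis

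Fix a horizon of $N\ge1$ blocks (called $N_p$ in [1]), a nominal parameter $\hat\theta\in\Theta$ and weights $Q,R,P\succ0$. A state $x$ and a *plan* $\mathbf V=(V_0,\dots,V_{N-1})$ generate the nominal prediction

$$\begin{aligned}\hat X_0&=x,&\hat X_{l+1}&=\bar A(\hat\theta)\hat X_l+\bar B(\hat\theta)\hat U_l,\\ \hat U_l&=K\hat X_l+V_l,&\hat Y_l&=\bar C(\hat\theta)\hat X_l+\bar D(\hat\theta)\hat U_l,\end{aligned}$$

with cost

$$J(x,\mathbf V)=\sum_{l=0}^{N-1}\Big(\|\hat X_l\|_Q^2+\|\hat Y_l\|_{Q_p}^2+\|\hat U_l\|_{R_p}^2\Big)+\|\hat X_N\|_P^2.\tag{6}$$

The prediction depends linearly and injectively on $(x,\mathbf V)$. Hence

$$\|(x,\mathbf V)\|_J:=\sqrt{J(x,\mathbf V)}$$

is a norm on the space of all pairs, feasible or not, and $\|(x,\mathbf V)\|_J\ge\|x\|_Q$.

At $x=X_j$, the controller solves the QP

$$\begin{aligned}\min_{\mathbf V,\,z,\,\alpha\ge0,\,\Lambda}\quad&J(x,\mathbf V)\\ \text{s.t.}\quad&x\in\mathcal S_0,\quad \mathcal S_N\subseteq\mathcal X_{\mathrm f},\quad (5)\text{ for }l=0,\dots,N-1,\end{aligned}\tag{7}$$

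where $\mathcal X_{\mathrm f}$ is a polytope, and applies $U_j=KX_j+V_0^\star$. A plan is *feasible at $x$* if it is part of a feasible point of (7). These plans form a polyhedron, being the projection of one. As $\sqrt J$ is a norm, the minimum is attained whenever (7) is feasible.

**Assumption 2 (Terminal ingredients).** We have $\mathcal X_{\mathrm f}=\eta\mathcal X_0$ for some $\eta>0$, and

$$\mathcal X_{\mathrm f}\xrightarrow{0}\mathcal X_{\mathrm f}.\tag{8}$$

With $\bar A_{\mathrm{cl}}=\bar A+\bar BK$ and $\bar C_{\mathrm{cl}}=\bar C+\bar DK$, all $\theta\in\Theta$ satisfy

$$\bar A_{\mathrm{cl}}(\theta)^\top P\bar A_{\mathrm{cl}}(\theta)+Q+\bar C_{\mathrm{cl}}(\theta)^\top Q_p\bar C_{\mathrm{cl}}(\theta)+K^\top R_pK\preceq P.\tag{9}$$

**Remark 1.** Condition (8) is the requirement of [1] that $\mathcal X_{\mathrm f}$ be robustly invariant and satisfy the constraints under $U=Kx$. It includes $\mathcal X_{\mathrm f}\subseteq\mathbb X$. This inclusion is missing from the list displayed in [1, Asm. 2], but the proof there uses it for the last stage of the candidate. Sec. V shows that the theorem fails without it.

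The prediction error is $d_j=X_{j+1}-\bar A(\hat\theta)X_j-\bar B(\hat\theta)U_j$. Whenever $X_j\in\mathbb X$ and $U_j\in\mathbb U^p$, it satisfies $\|d_j\|_Q\le\delta$, where

$$\delta=\max_{\theta\in\Theta,\ x\in\mathbb X,\ U\in\mathbb U^p,\ w\in\mathbb W_x}\big\|(\bar A(\theta)-\bar A(\hat\theta))x+(\bar B(\theta)-\bar B(\hat\theta))U+w\big\|_Q.$$

**Theorem 1.** Under Assumptions 1 and 2, if (7) is feasible at $j=0$, then it is feasible for every $j$ and the closed loop satisfies (1) for every $k$. Moreover, there is a constant $c>1$, determined by $\mathbb X$, $\mathbb U^p$, $\mathcal X_{\mathrm f}$, $K$ and $J$ alone, such that

$$\|X_j\|_Q\le c\rho^j\|X_0\|_Q+c\sum_{i=0}^{j-1}\rho^{\,j-1-i}\|d_i\|_Q,\qquad\rho=\sqrt{1-c^{-2}}.\tag{10}$$

In particular, the origin is practically asymptotically stable, with $\beta(s,j)=2c\rho^js$ and $\varepsilon=2c\delta/(1-\rho)$.

**Proof.** *Recursive feasibility:* The set $\mathcal X_{\mathrm f}$ is a homothet, and the last section may be enlarged to $\mathcal S_N=\mathcal X_{\mathrm f}$. By Proposition 1, a plan $\mathbf V$ is thus feasible at $x$ if and only if there are homothets with

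$$x\in\mathcal S_0\xrightarrow{V_0}\mathcal S_1\xrightarrow{V_1}\cdots\xrightarrow{V_{N-1}}\mathcal S_N=\mathcal X_{\mathrm f}.\tag{11}$$

Take such a chain for an optimal plan $\mathbf V$ at $X_j$. Its first arrow gives $X_{j+1}\in\mathcal S_1$. Deleting that arrow and appending (8) shows that $\mathbf V^+=(V_1,\dots,V_{N-1},0)$ is feasible at $X_{j+1}$.

*Constraint satisfaction:* The first arrow also gives $X_j\in\mathbb X$, $U_j\in\mathbb U^p$ and $Y_j\in\mathbb X^{p-1}$. This is (1) for $jp\le k<(j+1)p$.

*Stability:* By (11) and (4a), every feasible pair $(x,\mathbf V)$ lies in the compact set $\mathbb X\times(\mathbb U^p-K\mathbb X)^N$. Let $m$ be the maximum of $\|\cdot\|_J$ on this set. Choose $r>0$ such that the ball $\{\|x\|_Q\le r\}$ lies in $\mathcal X_{\mathrm f}=\{H_xx\le\eta\mathbf 1\}$, and fix $c>\max\{1,m/r\}$.

Repeating (8) shows that the zero plan is feasible on this ball, so $\|(x,0)\|_J\le m$ there. By homogeneity,

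$$\|(x,0)\|_J\le c\|x\|_Q\qquad\text{for all }x.\tag{12}$$

Let $\psi_j=\|(X_j,\mathbf V)\|_J$, with $\mathbf V$ optimal at $X_j$. Then

$$\|X_j\|_Q\le\psi_j\le c\|X_j\|_Q.\tag{13}$$

Inside the ball, the upper bound follows from optimality and (12). Outside it, $\psi_j\le m\le cr\le c\|X_j\|_Q$.

Let $\hat X_1=X_{j+1}-d_j$ be the nominal successor of $X_j$. The prediction of $(\hat X_1,\mathbf V^+)$ is that of $(X_j,\mathbf V)$ with the first stage removed and one stage under $U=Kx$ appended. The removal lowers the cost by at least $\|X_j\|_Q^2$. By (9) at $\hat\theta$, the appended stage and the new terminal term together cost no more than the old terminal term. With (13), this gives

$$\|(\hat X_1,\mathbf V^+)\|_J^2\le\psi_j^2-\|X_j\|_Q^2\le\rho^2\psi_j^2.\tag{14}$$

Since $\mathbf V^+$ is feasible at $X_{j+1}=\hat X_1+d_j$, the triangle inequality, (14) and (12) yield

$$\boxed{\ \psi_{j+1}\le\big\|(\hat X_1,\mathbf V^+)+(d_j,0)\big\|_J\le\rho\,\psi_j+c\|d_j\|_Q.\ }\tag{15}$$

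Iterating (15) and using (13) at times $0$ and $j$ proves (10). Its last term is at most $c\delta/(1-\rho)$, so $a+b\le\max\{2a,2b\}$ gives (3). ∎

## IV. Discussion

We compare the proof with earlier ones in terms of the tools required and the conclusion obtained. Let $J^\star$ denote the value function of (7).

*Complexity of the proof:* Table I lists the changes to the stability argument of [1]. That argument also evaluates $J^\star$ at the nominal successor, which must therefore be feasible. Estimate (14) concerns only the explicit cost (6) and needs no such check.

| Task | Proof in [1] | This proof |
|---|---|---|
| Account for the prediction error | Uniform continuity of $J^\star$, from parametric QP theory | Triangle inequality |
| Bound $J^\star$ from above | Piecewise quadratic structure | Zero plan and compactness |
| Deduce stability | Practical Lyapunov theorem [4] | Geometric series |

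*Table I: Ingredients of the two stability proofs.*

Candidate-based proofs for other schemes also require steps that are absent here.

- The Lipschitz arguments [6], [7] bound the change in cost along the perturbed candidate and then use comparison functions to reach the state. They cover more general costs than (6). For (6), both steps are replaced by (15).
- An expansion with Young's inequality, as in [3], [8], introduces a weight that must be balanced against the nominal decrease. In (15) there is no cross term and no weight to choose.
- The square-root analyses [10], [11] work with Lipschitz continuity of a root of the value function. With state and terminal constraints, the feasible plans depend on the state, and this property would need its own proof. We need only the feasibility of the single plan $\mathbf V^+$, which the tube already provides.

*Conservatism:* The theorem in [1] specifies neither a rate nor a radius. In Theorem 1, $c$ and $\rho$ are unchanged when the uncertainty sets shrink with the design fixed, so $\varepsilon$ tends to zero linearly with $\delta$. We have not optimized $c$, and the bound can be numerically conservative.

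The Lyapunov inequality derived in [1] is also recovered. Use only the first inequality of (14) in (15), square, and note that $\psi_j\le m$. This gives

$$J^\star(X_{j+1})\le J^\star(X_j)-\|X_j\|_Q^2+2mc\delta+c^2\delta^2.$$

## V. Numerical examples

Three scalar examples, each with $N=1$, mark the limits of the theorem.

*The terminal set must satisfy the state constraint:* Take the known plant $x_{k+1}=x_k+u_k+w_k$ with $|w_k|\le1$ and $p=2$. Let

$$\mathbb X=\mathbb W_y=[-1,1],\qquad \mathbb U=\mathbb W_x=\mathcal X_0=\mathcal X_{\mathrm f}=[-2,2],$$

and let $K=(-1,0)^\top$, $Q=R=1$, $P=2$. Then $\bar A_{\mathrm{cl}}=\bar C_{\mathrm{cl}}=0$, and both assumptions hold except for $\mathcal X_{\mathrm f}\subseteq\mathbb X$. At $x_0=0$, the zero plan is feasible with $\mathcal S_0=\{0\}$, and it is optimal. The disturbances $w_0=w_1=1$ give $x_2=2\notin\mathbb X$.

*Stability can be merely practical even without disturbances:* Take $p=1$ and $x_{k+1}=x_k/2+\theta^*u_k$, with $\Theta=[-4,1]$, $\hat\theta=1$ and $\mathbb W_x=\{0\}$. Let $\mathbb X=\mathbb U=\mathcal X_0=\mathcal X_{\mathrm f}=[-1,1]$, $K=0$, $Q=3$ and $R=P=4$. Both assumptions hold, and

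$$J(x,V)=3x^2+4V^2+4(x/2+V)^2.$$

The unconstrained minimizer $V=-x/4$ is feasible for $|x|\le2/3$, with $\mathcal S_0=\{x\}$. If $\theta^*=-4$, the closed loop on this interval is $x_{k+1}=\tfrac32x_k$, so the origin is unstable. Hence $d_i$ in (10) cannot in general be replaced by the additive disturbance alone.

*The linear order of the radius is sharp:* In the previous example, set $\Theta=\{1\}$ and add a disturbance in $\mathbb W_x=[-\omega,\omega]$, where $0<\omega\le1/2$. Both assumptions still hold, and $\delta=\|\omega\|_Q$. At $x_0=0$ the optimal input is zero, so $x_1=\omega$ can occur. Since $\beta(0,1)=0$, every radius in (3) satisfies $\varepsilon\ge\delta$.

## VI. Conclusion

Under Assumptions 1 and 2 and initial feasibility, the guarantees of [1] follow from two facts: the shifted plan is feasible at the true successor, and the nominal cost is a squared norm. Together they give the recursion (15), and with it an exponential transient and a radius linear in the prediction error bound. The argument relies on a linear nominal model and a quadratic cost, and we make no claim for nonlinear predictors.
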